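\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator\tr{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Sparsity and Coverage of Predictive Stacking in Bayesian Geostatistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Predictive stacking replaces the posterior distribution of spatial covariance parameters by cross-validated weights on a finite set of conjugate models. We ask whether some choice of that set, such as a very fine grid or a sample from the posterior itself, makes the stacked posterior agree with the full one. For the Mat\'ern model with a nugget, known smoothness and finitely many candidate ranges, the answer under infill asymptotics is no, for leave-one-out stacking of means and of predictive densities alike. The number of nonzero weights is bounded in probability, simultaneously over all candidate sets, and the two posteriors of the partial sill become mutually singular. On any nonrandom grid, three models per range carry all but a vanishing part of the weight, and three is sharp. With one range, a fine grid yields credible intervals with limiting coverage zero. A posterior sample is cut down to at most two draws: the extreme ones with limiting probability one half, and neighboring ones otherwise. As the number of draws grows, the coverage tends to one half at every nominal level.
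\end{abstract}

\maketitle

\section{Introduction}

A geostatistical analysis infers a latent random field from noisy measurements in a bounded region. Denser sampling does not reveal every covariance parameter. For a Mat\'ern field in at most three dimensions, the partial sill and the range can be learned only through one microergodic combination (Stein, 1999; Zhang, 2004), and a nugget slows this learning (Tang et al., 2021). The full posterior of that combination is nevertheless well behaved. It contracts to the truth (Li et al., 2023) and is asymptotically normal around an efficient estimator (Castruccio, 2026). Its drawback is the cost of computing it.

Zhang, Tang and Banerjee (2023), henceforth ZTB, avoid this cost by stacking (Wolpert, 1992; Breiman, 1996; Yao et al., 2018). They fix the correlation parameters and the noise-to-spatial variance ratio at a number of candidate values, obtain each posterior in closed form, and mix these posteriors with cross-validated weights. Their limit theorems for the prediction error hold for arbitrary weights, so they do not describe the weights that stacking chooses. Two of their experiments call for such a description. In their Section 5.2, only about four of 64 weights exceed $0.001$, and this number hardly changes with the sample size. In their Section 5.4, the candidates are drawn from the full posterior. Prediction does not improve, and the stacked posterior of the partial sill remains multimodal. Yet equal weights on those same draws would be a Monte Carlo approximation to the full posterior.

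We determine what stacking does to a posterior sample, and show that no candidate set recovers the full posterior. It is recognized that stacking need not agree with full Bayesian inference (Gelman et al., 2020, Section 5.5). Here it necessarily disagrees, in a correctly specified model. Moreover, the constants that describe the disagreement do not depend on the design, the smoothness or the stacking algorithm.

Theory for stacking has mostly concerned predictive risk (Le and Clarke, 2017; Chen et al., 2023), while its sparsity goes back to an empirical observation of Breiman (1996). The closest results we know are for the nonparametric maximum likelihood estimator of a mixing distribution from independent data. Its atoms maximize a gradient function (Lindsay, 1983). Polyanskiy and Wu (2020) counted them by complex analysis and obtained $O(\log n)$ for Gaussian mixtures. Han et al. (2026) obtained a count bounded in probability when the true mixture is finite. We borrow the idea of counting zeros of the gradient. We also use the fact that two moments control all the others near a point mass (Aza\"is et al., 2009; Zhang and Volgushev, 2025). Our count is for a cross-validation criterion under infill dependence, and it is uniform over candidate sets, even those chosen from the data. We know of no earlier counterpart of the constant three or of the coverage limits.

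Section~\ref{sec:model} sets out the models and algorithms. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their scope. Proofs are in the appendices.

\section{Spatial models and stacked posteriors}\label{sec:model}

\subsection{Overview}
We use the Mat\'ern model without trend from Section 3 of ZTB. On $\mathcal D=[0,1]^d$, $d\le3$, let
\[
y(s)=z(s)+\varepsilon(s).
\]
Here $z$ is a centered Gaussian field with covariance $\sigma^2R_\phi$, where $R_\phi$ is the Mat\'ern correlation with decay $\phi$ and known smoothness $\nu>0$. The errors are independent $\mathcal N(0,\tau^2)$ variables, independent of $z$. The vector $y$ collects the measurements on $\chi=\{s_1,\dots,s_n\}$. Its law $\mathbb P_0$ has positive parameters $(\sigma_0^2,\phi_0,\tau_0^2)$. The microergodic parameter is $\kappa=\sigma^2\phi^{2\nu}$, with true value $\kappa_0$. We put
\[
\alpha=1+2\nu/d,\qquad N=n^{1/\alpha}.
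\]
The quantity $N=o(n)$ is the effective sample size for $\kappa$.

\begin{assumption}[Infill design]\label{as}
There is $c>0$ such that, for all large $n$, every point of $\mathcal D$ is within distance $n^{-c}$ of $\chi$, and $\chi$ contains at least $cn$ points whose mutual distances are at least $cn^{-1/d}$.
\end{assumption}

This assumption is in force throughout. It follows from the infill condition (3.4) of ZTB, and it holds almost surely for independent uniform locations.

\subsection{Conjugate candidate models}
A candidate fixes $\phi$ and $\delta^2=\tau^2/\sigma^2$, and specifies
\[
y\mid z,\sigma^2\sim\mathcal N(z,\delta^2\sigma^2I_n),\qquad
z\mid\sigma^2\sim\mathcal N(0,\sigma^2R_\phi(\chi)),\qquad
\sigma^2\sim\mathrm{IG}(a_\sigma,b_\sigma).
\]
For the analysis we label it by $\theta=(t,\phi)$, where
\[
1+t=\frac{\phi^{2\nu}/\delta^2}{\kappa_0/\tau_0^2}.
\]
Candidates belong to $\Theta=\cT\times G_\phi$. Here $\cT\subset(-1,\infty)$ is a compact interval with $0$ in its interior, and $G_\phi$ is a fixed finite set of decay values, which need not contain $\phi_0$. Any grid of $\delta^2$ values in a compact subset of $(0,\infty)$ is therefore allowed, however fine.

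The \emph{full posterior} comes from a prior on $\Theta$ that has, for each $\phi$, a continuous positive density on $\cT$.

\subsection{Stacking algorithms}
Let $p_i(\theta)=p(y(s_i)\mid y_{-i},\theta)$ be the leave-one-out predictive density, and let $r_i(\theta)=y(s_i)-\E(y(s_i)\mid y_{-i},\theta)$. We use the exact conditional density. (The closed form displayed by ZTB omits the conditional variance of $z(s_i)$ given the other latent values.) For a finite set $\cG_n\subset\Theta$, stacking of means and stacking of predictive densities solve, respectively,
\[
\min_w\sum_{i=1}^n\Big(\sum_{\theta\in\cG_n}w_\theta r_i(\theta)\Big)^2,
\qquad
\max_w\sum_{i=1}^n\log\sum_{\theta\in\cG_n}w_\theta p_i(\theta)
\]
over probability vectors $w$. We write $\hat w$ for any solution of either problem, and call $\theta$ \emph{active} if $\hat w_\theta>0$. The \emph{stacked posterior} is $\sum_\theta\hat w_\theta\,p(\cdot\mid y,\theta)$. All credible intervals are equal-tailed.

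\section{Theoretical results}\label{sec:theory}

Every result below holds for both algorithms, as $n\to\infty$ under $\mathbb P_0$.

\subsection{Sparsity of the stacking weights}

\begin{theorem}[Number of models kept]\label{thm:sparse}
\leavevmode
\begin{enumerate}
\item[(a)] Let $A_n$ be the supremum of the number of active candidates, over all finite subsets of $\Theta$ and all optimal weights. Then
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P_0(A_n>k)=0.
\]
\item[(b)] Let the sets $\cG_n$ be nonrandom and of any size. More generally, let their sets of $t$-coordinates be within Hausdorff distance $o_P(1)$ of nonrandom sets. If the three largest weights at each $\phi\in G_\phi$ are removed, the remaining weights sum to $o_P(1)$.
\item[(c)] Three cannot be replaced by two. For a single $\phi$ and the candidates $t\in\{-N^{-1/4},0,N^{-1/4}\}$, we have $\liminf_n\mathbb P_0(\min_\theta\hat w_\theta>1/4)>0$.
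\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

Each candidate determines $\sigma^2$ to within order $n^{-1/2}$. The full posterior spreads over the larger scale $N^{-1/2}$, which a bounded number of candidates cannot fill.

\begin{corollary}[Singularity of the stacked posterior]\label{cor}
For any candidate sets, including sets chosen from the data, the total variation distance between the stacked and full posteriors of $\sigma^2$ tends to one in probability. The same holds for $\kappa$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:sparse}.\end{proof}

\subsection{Stacking over a fine grid}
Singular distributions can still have similar quantiles, so we turn to coverage. For the rest of this section, $G_\phi$ consists of one arbitrary value. An interval for $\kappa$ is then a rescaled interval for $\sigma^2$. Intervals from the full posterior have their nominal coverage in the limit (Lemma~\ref{lem:post}).

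\begin{theorem}[Coverage for a fine grid]\label{thm:grid}
Let $\cG_n$ be nonrandom, with every point of $\cT$ within distance $o(N^{-1/2})$ of a candidate, uniformly. Then two adjacent candidates carry weight $1-o_P(1)$. At every nominal level in $(0,1)$, the probability that the stacked credible interval contains $\kappa_0$ tends to $0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

\subsection{Stacking over posterior draws}
Let $S$ be the true smoothing matrix, so that $\E_0(z\mid y)=Sy$, and let $h_1\ge\dots\ge h_n$ be its eigenvalues. Let $\zeta_j$ be the coordinate of $y$ along the $j$th eigenvector, scaled to have variance one. Define
\begin{equation}\label{eq:Yn}
\begin{aligned}
m_{k,n}&=\frac1N\sum_jh_j^2(1-h_j)^k,\\
Y_n&=\frac1{\sqrt N}\sum_jh_j(1-h_j)\Big(1-h_j-\frac{m_{2,n}}{m_{1,n}}\Big)(\zeta_j^2-1).
\end{aligned}
\end{equation}

\begin{theorem}[Stacking a posterior sample]\label{thm:draws}
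Let the candidates be $G_n$ independent draws from the full posterior of $\delta^2$, where $\log G_n=o(\sqrt N)$. Then $\mathbb P_0(Y_n>0)\to1/2$, and the following hold.
\begin{enumerate}
\item[(a)] With probability tending to one, at most two draws are active. If $Y_n>0$, only the smallest and the largest can be active. If $Y_n\le0$, the weight lies on one draw or on two adjacent draws.
\item[(b)] Suppose also that $G_n\to\infty$. On $\{Y_n>0\}$, each extreme draw has weight $1/2+o_P(1)$. At every nominal level in $(0,1)$,
\[
\mathbb P_0(\text{the stacked credible interval contains }\kappa_0)\longrightarrow\tfrac12 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

To first order, the stacking criterion sees only the weighted mean of the draws. Among weights with the best mean, a smaller term proportional to their variance breaks the tie, and its sign is that of $Y_n$. Stacking therefore makes the variance either as large or as small as possible. The statistic $Y_n$ is a cross-validation analogue of the score for parameter heterogeneity of Chesher (1984), and the probability one half parallels the boundary phenomenon of Chernoff (1954).

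We next measure the effect on estimation of the latent field. For weights $w$, put
\[
\mathcal E(w)=\tau_0^{-2}\Big\|\sum_\theta w_\theta\E(z\mid y,\theta)-Sy\Big\|^2 .
\]
In units of $\tau_0^2$, this is the amount by which the conditional expected squared error on $\chi$ exceeds that of kriging with the true parameters.

\begin{proposition}[Excess error]\label{prop:risk}
In the setting of Theorem~\ref{thm:draws}(b), take any subsequence along which $m_{k,n}\to m_k$ for $k=0,1,2$. Then $0<m_1^2<m_0m_2$, and $\mathcal E(w)$ converges in distribution to
\[
\frac{2m_2}{m_1}\chi_1^2\ \text{ for stacking},\qquad
\frac{2m_1}{m_0}\chi_1^2\ \text{ for equal weights},\qquad
\frac{4m_1}{m_0}\chi_1^2\ \text{ for a single draw}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:cover}.\end{proof}

Optimizing the weights is thus strictly worse than leaving them equal. All three excesses are bounded, while the kriging error $\tr S$ is of order $N$. This agrees with the nearly identical predictive performance reported by ZTB.

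The constants are explicit when the eigenvalues follow Weyl's law, $h_j/(1-h_j)\sim C(N/j)^\alpha$ for $j\asymp N$. A change of variables then shows that $m_k/m_0$ is the $k$th moment of the $\mathrm{Beta}(1/\alpha,2-1/\alpha)$ distribution. The three constants become $2(1+\alpha)/(3\alpha)$, $1/\alpha$ and $2/\alpha$. In this case, stacking many posterior draws is worse than using just one of them exactly when $\nu>d/2$. For $d=1$ and $\nu=1/2$, the ratio of the first two constants is the factor two found by Stein (1990) between cross-validation and likelihood.

\section{Conclusion and future work}\label{sec:conc}

Sparsity is a property of the stacking criterion, and enlarging or improving the candidate set does not remove it. Stacked posteriors can predict well, but they should not be used for inference on the sill. The conjugate models already provide a remedy. By Lemma~\ref{lem:post}, marginal likelihood weights on an equally spaced grid of mesh $o(N^{-1/2})$ give nominal coverage. This is the discrete prior approach of Diggle and Ribeiro (2007).

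Our results are asymptotic, and their setting is narrower than the experiments of ZTB. Those experiments include covariates, use ten folds, and vary $\nu$, and their posterior draws also vary $\phi$ continuously. We have not proved anything for these extensions. With $k$ identifiable hyperparameters, the term that breaks ties should be a random quadratic form in $k$ variables. We conjecture that stacking then keeps at most $k+1$ of a fixed number of posterior draws.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Aza\"is, J.-M., Gassiat, \'E., and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.}, 13: 301--327.

Breiman, L. (1996). Stacked regressions. \emph{Machine Learning}, 24: 49--64.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

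Chen, X., Klusowski, J. M., and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25: 573--578.

Chesher, A. (1984). Testing for neglected heterogeneity. \emph{Econometrica}, 52: 865--872.

Diggle, P. and Ribeiro, P. (2007). \emph{Model-based Geostatistics}. Springer.

Gelman, A. et al. (2020). Bayesian workflow. arXiv:2011.01808.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Le, T. and Clarke, B. (2017). A Bayes interpretation of stacking for M-complete and M-open settings. \emph{Bayesian Anal.}, 12: 807--829.

Li, C., Sun, S., and Zhu, Y. (2023). Fixed-domain posterior contraction rates for spatial Gaussian process model with nugget. \emph{J. Amer. Statist. Assoc.}; arXiv:2207.10239.

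Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. \emph{Ann. Statist.}, 11: 86--94.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Stein, M. L. (1990). A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. \emph{Ann. Statist.}, 18: 1139--1157.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data}. Springer.

Tang, W., Zhang, L., and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. \emph{J. R. Stat. Soc. B}, 83: 1044--1070.

Wolpert, D. H. (1992). Stacked generalization. \emph{Neural Networks}, 5: 241--259.

Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. \emph{Bayesian Anal.}, 13: 917--1007.

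Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{J. Amer. Statist. Assoc.}, 99: 250--261.

Zhang, L., Tang, W., and Banerjee, S. (2023). Bayesian geostatistics using predictive stacking. arXiv:2304.12414.

Zhang, Y. and Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
\par}

\appendix

\section{Estimates for the Mat\'ern covariance matrix}

We rescale so that $\tau_0^2=1$. Positive constants $c,C$ may change between occurrences. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$.

Let $K_\phi=\kappa_0\phi^{-2\nu}R_\phi(\chi)$, so that $R_\phi(\chi)/\delta^2=(1+t)K_\phi$. With $b_\omega=(e^{\mathrm i\omega\cdot s_j})_{j\le n}$, we have
\[
K_\phi=\int f_\phi(\omega)\,b_\omega b_\omega^*\,d\omega,\qquad f_\phi(\omega)=c_0(\phi^2+|\omega|^2)^{-\nu-d/2},
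\]
where $c_0$ does not depend on $\phi$. Write $K=K_{\phi_0}$, $f=f_{\phi_0}$ and
\[
Q=(I_n+K)^{-1},\qquad S=I_n-Q,\qquad P=Q^{1/2}(K_\phi-K)Q^{1/2},\qquad\zeta=Q^{1/2}y .
\]
Then $\zeta\sim\mathcal N(0,I_n)$, and $\zeta_j$ denotes its coordinates in the eigenbasis of $S$. The reproducing kernel space $H$ of the true covariance is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$. For $a>0$, the ridge regression identity reads
\begin{equation}\label{eq:ridge}
b_\omega^*(aI_n+K)^{-1}b_\omega=\min_{u\in H}\Big\{\|u\|_H^2+a^{-1}\sum_j|u(s_j)-e^{\mathrm i\omega\cdot s_j}|^2\Big\}.
\end{equation}
Bounds like those in part (i) below are familiar (see Tang et al., 2021). We prove them under Assumption~\ref{as}.

\begin{lemma}\label{lem:mat}
Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K$.
\begin{enumerate}
\item[(i)] $\tr S\le CN$, and $c(N/j)^\alpha\le\lambda_j\le C(N/j)^\alpha$ for $j\le cn$.
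\item[(ii)] $\max_iS_{ii}\le Cn^{-c}$.
\item[(iii)] For each fixed $\phi$, $\|Q^{1/2}P\|_F\to0$ and $\|P\|_1=o(\sqrt N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In \eqref{eq:ridge}, take $u=0$, or take $u$ to be $e^{\mathrm i\omega\cdot s}$ times a fixed smooth cutoff equal to one on $\mathcal D$. This gives
\begin{equation}\label{eq:min}
f(\omega)\,b_\omega^*(aI_n+K)^{-1}b_\omega\le C\min\{1,nf(\omega)/a\}.
\end{equation}
Integration yields $\sum_k\lambda_k/(a+\lambda_k)\le C(n/a)^{1/\alpha}$. The choices $a=1$ and $a=\lambda_j$ give the two upper bounds.

For the lower bound, divide $\mathcal D$ into $m^d\le n$ equal cubes. Each holds at most $Cn/m^d$ of the separated points in Assumption~\ref{as}. Hence at least $cm^d$ cubes hold at least $cn/m^d$ points each, and a fixed fraction of these cubes have disjoint doubles. Choose $m^d\asymp j$ so that there are $j$ such cubes. On each, place a translate of one rescaled smooth bump, equal to one on the cube and supported in its double. A combination $u$ of these bumps with coefficient vector $x$ satisfies
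\[
\sum_iu(s_i)^2\ge cnm^{-d}|x|^2,\qquad\|u\|_H^2\le Cm^{2\nu}|x|^2 .
\]
The second bound follows by interpolating between integer Sobolev norms. The $\lambda_k$ are the nonzero eigenvalues of the form $\sum_iu(s_i)^2$ on $H$. The minimax principle therefore gives $\lambda_j\ge cnm^{-2\nu-d}\ge c(N/j)^\alpha$.

(ii) We have $S_{ii}=\operatorname{Var}_0(z(s_i)\mid y)$. Estimate $z(s_i)$ by the average of $y$ over the sites within distance $n^{-c/2}$, with $c$ as in Assumption~\ref{as}. The number of these sites is at least of order $n^{cd/2}$, and the variogram of $z$ is H\"older continuous. The mean squared error is thus at most a negative power of $n$.

(iii) The function $p=f_\phi/f-1$ satisfies $|p|\le C(1+|\omega|^2)^{-1}$, so $p\in L^2$ because $d\le3$. By \eqref{eq:min} and the Cauchy--Schwarz inequality, for every $B>0$,
\[
\|P\|_1\le C\int|p|\min(1,nf)\le CB^d+C\sqrt N\,\|p1_{\{|\omega|>B\}}\|_2 .
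\]
Hence $\|P\|_1=o(\sqrt N)$.

Define $Vg=\int gf^{1/2}Q^{1/2}b_\omega\,d\omega$. Then $P=VpV^*$ and $VV^*=S\preceq I_n$, so $P^2\preceq Vp^2V^*$. It follows that
\[
\|Q^{1/2}P\|_F^2\le\int p^2f\,\|Qb_\omega\|^2\,d\omega .
\]
The integrand is at most $Cp^2$ by \eqref{eq:min}. It remains to show that $\|Qb_\omega\|\to0$ for fixed $\omega$.

Let $\ell$ be the least squared norm of an element of $H$ that equals $e^{\mathrm i\omega\cdot s}$ on $\mathcal D$. The minimum in \eqref{eq:ridge} is at most $\ell$. Its minimizers therefore have subsequences that converge weakly in $H$ and uniformly on $\mathcal D$. Their residual sums of squares are bounded, while every open subset of $\mathcal D$ contains a growing number of sites. So each limit equals $e^{\mathrm i\omega\cdot s}$ on $\mathcal D$, and \eqref{eq:ridge} tends to $\ell$ for every $a$. The difference between its values at $a=1/2$ and $a=1$ tends to zero and is at least $\|Qb_\omega\|^2/2$.
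\end{proof}

The next lemma is a version of the standard bound for Gaussian divergences (Nualart, 2006). Gradients are taken in $\zeta$.

\begin{lemma}\label{lem:var}
Let $\Xi_1,\dots,\Xi_n$ be smooth functions of $\zeta$, square integrable together with their gradients, with $\E_0(\Xi_i\mid y_{-i})=0$. Then
\[
\E_0\Big|\sum_i\Xi_i\Big|^2+\sum_i\E_0|\Xi_i|^2\le C\sum_i\E_0\|\nabla\Xi_i\|^2 .
\]
\end{lemma}

\begin{proof}
The second term is bounded by the Poincar\'e inequality. For the first, let $\mathbf a_i$ be the $i$th column of $Q^{1/2}$, normalized to unit length. Conditioning on $y_{-i}$ is conditioning on the projection of $\zeta$ orthogonal to $\mathbf a_i$. Thus the projection $\Pi_i=1-\E_0(\cdot\mid y_{-i})$ preserves each Hermite space. Also $\sum_i\mathbf a_i\mathbf a_i^\T\preceq CI_n$, by Lemma~\ref{lem:mat}(ii).

For $\Phi$ in the $k$th Hermite space, the one-dimensional Poincar\'e inequality gives
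\[
\sum_i\E_0|\Pi_i\Phi|^2\le\sum_i\E_0|\mathbf a_i^\T\nabla\Phi|^2\le Ck\,\E_0|\Phi|^2 .
\]
Take $\Phi=\sum_i\Xi_i^{(k)}$, the sum of the $k$th Hermite components. Then $\E_0|\Phi|^2=\sum_i\E_0\,\Xi_i^{(k)}\overline{\Pi_i\Phi}$. The Cauchy--Schwarz inequality yields $\E_0|\Phi|^2\le Ck\sum_i\E_0|\Xi_i^{(k)}|^2$. Now sum over $k$.
\end{proof}

\section{Expansions of the stacking criteria and the posterior}

We let $t$ range over the complex half-plane $\Omega=\{\operatorname{Re}t>-1\}$. All estimates in $t$ are uniform on compact subsets of $\Omega$. For an analytic function $g$ and $k\ge1$, the supremum of $|g|^k$ on a compact set is at most a constant times its integral over a larger compact set. Pointwise moment bounds for the analytic functions below therefore give moment bounds for their suprema. We use this without further comment.

For $h\in[0,1]$, put $q=1-h$ and
\begin{equation}\label{eq:k}
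\psi_t(h)=\frac h{1+th},\qquad k_t(h)=\frac t{1+th}=t-t^2\psi_t(h).
\end{equation}
Define a measure and a random linear functional by
\[
\varpi_n=\frac1N\sum_jh_j^2\,\delta_{h_j},\qquad
\W_n(g)=\frac1{\sqrt N}\sum_jh_jg(h_j)(\zeta_j^2-1).
\]
Let $\theta_0=(0,\phi_0)$. We describe the two algorithms by a vector $U(\theta)$ and a scalar $Z_n(\theta)$:
\[
\begin{array}{lll}
\text{means:}&U_i(\theta)=r_i(\theta_0)-r_i(\theta),&Z_n(\theta)=r(\theta_0)^\T U(\theta);\\[2pt]
\text{densities:}&U_i(\theta)=p_i(\theta)/p_i(\theta_0)-1,\quad&Z_n(\theta)=\sum_iU_i(\theta).
\end{array}
\]
Put $\bar U=\sum_\theta\hat w_\theta U(\theta)$. Let $\tilde U=\bar U$ for means, and $\tilde U_i=\bar U_i/(1+\bar U_i)$ for densities. In both cases the first-order conditions on the simplex say that
\begin{equation}\label{eq:kkt}
\text{every active candidate maximizes }Z_n(\theta)-\tilde U^\T U(\theta)\text{ over }\cG_n .
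\end{equation}

\begin{proposition}\label{prop:exp}
On each compact subset of $\Omega$, the functions $U$ and $Z_n$ are analytic in $t$ with probability tending to one. For each fixed $\phi$ and both algorithms,
\begin{align}
\|U(t,\phi)-U(t,\phi_0)\|&=o_P(1),\label{eq:e1}\\
N^{-1/2}Z_n(t,\phi)&=\W_n(qk_t)+o_P(1),\label{eq:e2}\\
N^{-1}U(t,\phi_0)^\T U(t',\phi_0)&=\int k_tk_{t'}\,q\,d\varpi_n+o_P(1).\label{eq:e3}
\end{align}
For densities we also have $\max_i|U_i(t,\phi)|=o_P(1)$.
\end{proposition}

\begin{proof}
\emph{Stacking of means.} Let $Q_\theta=(I_n+(1+t)K_\phi)^{-1}$, let $D_\theta$ be its diagonal part, and let $D=D_{\theta_0}$. Then $r(\theta)=D_\theta^{-1}Q_\theta y$. With $T=tS+(1+t)P$,
\[
Q_\theta=Q^{1/2}(I_n+T)^{-1}Q^{1/2},\qquad I_n+T=Q+(1+t)(S+P).
\]
Since $cK\preceq K_\phi\preceq CK$, we have $cS\preceq S+P\preceq CS$. The Hermitian part of $I_n+T$ is therefore at least $cI_n$, and its inverse is bounded. Also $TT^*\preceq CS$ and $\|T\|_1\le CN$. By the spectral theorem and operator monotonicity,
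\[
|1-Q_{\theta,ii}|\le C\{K_\phi(I_n+K_\phi)^{-1}\}_{ii}\le CS_{ii}.
\]
The vector $\Delta(\theta)=r(\theta_0)-r(\theta)$ equals $B_\theta\zeta$, where
\[
B_\theta=D_\theta^{-1}Q^{1/2}T(I_n+T)^{-1}+(D^{-1}-D_\theta^{-1})Q^{1/2}.
\]
Thus $B_\theta$ has bounded operator norm, and Lemma~\ref{lem:mat}(i)--(ii) gives
\begin{equation}\label{eq:B}
\E_0|\Delta_i|^2\le CS_{ii},\qquad\|B_{t,\phi_0}-Q^{1/2}Sk_t(S)\|_F=o(\sqrt N).
\end{equation}
To compare ranges, use the identity
\[
Q_{t,\phi_0}-Q_{t,\phi}=(1+t)(I_n+tS)^{-1}Q^{1/2}P(I_n+T)^{-1}Q^{1/2}.
\]
Together with Lemma~\ref{lem:mat}(iii), it yields
\begin{equation}\label{eq:range}
\begin{gathered}
\|D_{t,\phi}-D_{t,\phi_0}\|_F+\|B_{t,\phi}-B_{t,\phi_0}\|_F\to0,\\
y^\T(Q_{t,\phi}-Q_{t,\phi_0})y=o_P(\sqrt N).
\end{gathered}
\end{equation}
This proves \eqref{eq:e1}.

The variable $\Delta_i$ depends only on $y_{-i}$, and $r_i(\theta_0)$ is independent of $y_{-i}$. So $Z_n$ is a centered quadratic form in $\zeta$. Its matrix $Q^{1/2}D^{-1}B_\theta$ is within $o(\sqrt N)$ of $QSk_t(S)$ in Frobenius norm, which proves \eqref{eq:e2}. The quadratic form in \eqref{eq:e3} has the stated mean up to $o(1)$, by \eqref{eq:B}, and variance $O(1/N)$. This proves \eqref{eq:e3}.

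\emph{Stacking of predictive densities.} Put $M=n+2a_\sigma$ and $v_\theta=(2b_\sigma\delta^2+y^\T Q_\theta y)/M$. Dividing the Student density of $y$ by that of $y_{-i}$ gives
\begin{equation}\label{eq:student}
\log p_i(\theta)=c_n+\frac12\log\frac{Q_{\theta,ii}}{v_\theta}+\frac{M-1}2\log\Big(1-\frac{Q_{\theta,ii}\,r_i(\theta)^2}{Mv_\theta}\Big),
\end{equation}
where $c_n$ does not depend on $\theta$. Let
\[
e_i=Q_{ii}^{1/2}r_i(\theta_0),\qquad\xi_i=Q_{ii}^{1/2}\Delta_i,\qquad\epsilon_i=S_{ii}+N/n .
\]
Then $e_i$ is standard normal and independent of $y_{-i}$. We have $\sum\epsilon_i=O(N)$ and $\sum\epsilon_i^2=o(N)$. Gaussian bounds give $\max e_i^2=O_P(\log n)$ and $\max|\xi_i|=O_P(n^{-c})$. The argument for \eqref{eq:e2}, with the factor $D^{-1}$ omitted, gives
\begin{equation}\label{eq:exi}
\sum_ie_i\xi_i=\sqrt N\{\W_n(qk_t)+o_P(1)\}.
\end{equation}

We first remove the random scale $v_\theta$. Let $\gamma=n^{-1}\tr(I_n+T)^{-1}=1+O(N/n)$. The form $y^\T Q_\theta y-\gamma y^\T Qy$ is centered, with variance $O(N)$. Writing $v_0=v_{\theta_0}=1+O_P(n^{-1/2})$, we obtain
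\begin{equation}\label{eq:v}
v_\theta=\gamma v_0(1+\eta),\qquad\eta=O_P(\sqrt N/n).
\end{equation}
In particular, the arguments of both logarithms in \eqref{eq:student} tend to one uniformly, which proves analyticity.

Define the nonrandom numbers $\rho_i=Q_{\theta,ii}/(\gamma Q_{ii})=1+O(\epsilon_i)$, and put
\[
\ell_i=\tfrac12\log\rho_i+\tfrac12\{e_i^2-\rho_i(e_i-\xi_i)^2\}.
\]
Then $\max|\ell_i|=o_P(1)$, $\sum|\ell_i|^2=O_P(N)$, and $\sum\ell_i=\sum e_i\xi_i+O_P(N)=O_P(N)$. Expanding \eqref{eq:student} gives $\log(1+U_i)=\ell_i+\mathcal R_i$, where, uniformly in $i$,
\[
\mathcal R_i=(v_0^{-1}-1)\big(\ell_i-\tfrac12\log\rho_i\big)+\tfrac\eta2\{e_i^2-1+o_P(1)\}+O_P(n^{-1}\log^2n).
\]
Hence $\sum|\mathcal R_i|^2=o_P(1)$ and $\sum\mathcal R_i=o_P(\sqrt N)$. It follows that $\max|U_i|=o_P(1)$. By the Cauchy--Schwarz inequality, replacing $U_i$ by $\exp(\ell_i)-1$ changes $\sum U_i$ by $o_P(\sqrt N)$, and changes $U$ by $o_P(1)$ in norm.

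Now let $\Xi_i=\exp(\ell_i)-1-e_i\xi_i$. A Gaussian integral in $e_i$, valid also for complex $\rho_i$ and $\xi_i$, shows that $\E_0(\Xi_i\mid y_{-i})=0$. The partial derivatives are
\begin{align*}
\partial_{e_i}\Xi_i&=\{\exp(\ell_i)-1\}\xi_i+\exp(\ell_i)(1-\rho_i)(e_i-\xi_i),\\
\partial_{\xi_i}\Xi_i&=\exp(\ell_i)\rho_i(e_i-\xi_i)-e_i .
\end{align*}
Here $\ell_i$ is a quadratic polynomial in at most three standard normal variables, with coefficients $O(\epsilon_i^{1/2})$. The two derivatives therefore have $L^2$ norms $O(\epsilon_i)$ and $O(\epsilon_i^{1/2})$. Since $\|\nabla e_i\|=1$ and $\|\nabla\xi_i\|^2\le C\epsilon_i$, we get $\E_0\|\nabla\Xi_i\|^2\le C\epsilon_i^2$.

By Lemma~\ref{lem:var}, both $\sum\Xi_i$ and $(\sum|\Xi_i|^2)^{1/2}$ are $o_P(\sqrt N)$. With \eqref{eq:exi}, this proves \eqref{eq:e2}. The same lemma gives $\sum(e_i^2-1)\xi_i(t)\xi_i(t')=o_P(\sqrt N)$. So \eqref{eq:e3} follows from its version for means.

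Finally, regard \eqref{eq:student} as a function of $(Q_{\theta,ii},v_\theta,r_i(\theta))$. With probability tending to one, its partial derivatives are at most $C(1+e_i^2)$ on the segment between the values at $\phi$ and at $\phi_0$, for all $i$. Writing $[\,\cdot\,]$ for the difference between these two values, we get
\[
\|[U]\|^2\le C\sum_i(1+e_i^2)^2\big(|[Q_{\theta,ii}]|^2+|[v_\theta]|^2+|[r_i]|^2\big).
\]
This is $o_P(1)$ by \eqref{eq:range}, because $[v_\theta]=o_P(\sqrt N/n)$ and $[r_i]$ is independent of $e_i$.
\end{proof}

The asymptotic normality in the next lemma is known in greater generality (Castruccio, 2026). We include a proof because we also need the tails.

\begin{lemma}\label{lem:post}
\leavevmode
\begin{enumerate}
\item[(i)] Given $y$ and $\theta\in\Theta$, the ratio $\kappa/\kappa_0$ is distributed as $(1+t)v_\theta M/\chi^2_M$. Uniformly in $\theta$, we have $v_\theta=1+O_P(n^{-1/2}+|t|N/n)$.
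\item[(ii)] Given $y$ and $\phi$, the full posterior density of $x=\sqrt Nt$ is proportional to the prior density at $t$ times
\[
\exp\big[\tfrac12x\{\W_n(1)+o_P(1)\}-x^2\{\mathcal K_n(t)+o_P(1)\}\big],
\]
uniformly on $\cT$. Here $\mathcal K_n\ge c$ and $\mathcal K_n(t)=m_{0,n}/4+O(|t|)$.
\end{enumerate}
Consequently, given $\phi$, the full posterior of $\sqrt N(\kappa/\kappa_0-1)$ is within Kolmogorov distance $o_P(1)$ of $\mathcal N(\W_n(1)/m_{0,n},\,2/m_{0,n})$. Its credible intervals have nominal limiting coverage.
\end{lemma}

\begin{proof}
Given $y$ and $\theta$, we have $\tau^2\sim\mathrm{IG}(M/2,Mv_\theta/2)$ and $\kappa=\kappa_0(1+t)\tau^2$. The analytic function $v_{t,\phi_0}-v_0$ vanishes at $0$ and is $O_P(N/n)$ by \eqref{eq:v}. Together with \eqref{eq:range}, this proves (i).

Relative to $\theta_0$, the log marginal likelihood is
\[
\mathcal L(\theta)=-\tfrac12\log\det(I_n+T)-\tfrac M2\log(v_\theta/v_0)+O(1),
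\]
with an analytic remainder. Changing $\phi$ to $\phi_0$ alters it by $o_P(\sqrt N)$, by Lemma~\ref{lem:mat}(iii) and \eqref{eq:range}. At $\phi_0$, we have $T=tS$ and $M(v_\theta-v_0)=-\sum_jh_jk_t(h_j)\zeta_j^2+O(|t|)$. Hence, for each $\phi$,
\[
\mathcal L(t,\phi)/N=-t^2\mathcal K_n(t)+o_P(1),\qquad
\partial_t\mathcal L(0,\phi)=\tfrac12\sqrt N\{\W_n(1)+o_P(1)\},
\]
where
\[
\mathcal K_n(t)=\frac1{2Nt^2}\sum_j\Big\{\log(1+th_j)-\frac{th_j}{1+th_j}\Big\}.
\]
Cauchy's formula for the second-order Taylor remainder now gives (ii). The bounds on $\mathcal K_n$ hold because $m_{0,n}\asymp1$, by Lemma~\ref{lem:mat}(i). The last assertions follow from (i), (ii) and the central limit theorem for $\W_n(1)$, whose variance is $2m_{0,n}$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:sparse} and Corollary~\ref{cor}}\label{app:sparse}

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. The measures $\varpi_n$ have bounded mass, so we may assume that they converge weakly to a measure $\varpi$. For each $x>0$, Lemma~\ref{lem:mat}(i) with $j\in[xN,2xN]$ shows that $\varpi$ charges the set where $h/(1-h)\in[cx^{-\alpha},Cx^{-\alpha}]$. Thus $\varpi$ has infinitely many support points in $(0,1)$.

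By Lindeberg's theorem, $\W_n$ converges in finite-dimensional distributions to a centered Gaussian functional $\W$ with $\operatorname{Var}\W(g)=2\int g^2d\varpi$. We realize it as $\W(g)=g(1)X(1)-\int_0^1g'X\,dh$, where $X(h)$ is a Brownian motion at time $2\varpi([0,h])$. Every outcome of $\W$ is then a continuous linear functional on $C^1[0,1]$. Put
\[
\cZ(g)=\W(qg),\qquad\langle g_1,g_2\rangle=\int g_1g_2\,q\,d\varpi,\qquad m_k=\int q^kd\varpi ,
\]
and write $\|g\|^2=\langle g,g\rangle$.

The random analytic functions $t\mapsto\W_n(qk_t)$ are locally bounded in $L^2$, hence tight. By Skorokhod's representation, we may assume that they, $\W_n(1)$, and all the $o_P(1)$ terms that we use converge almost surely. The data and the candidates are carried to the new probability space through their conditional laws. We then argue outcome by outcome, using two facts about $\cZ$.

\begin{enumerate}
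\item[(G1)] \emph{Almost surely, no bounded $u$ satisfies $\cZ(g)=\langle u,g\rangle$ for all polynomials $g$.} Indeed, let $g_j$ be the orthonormal polynomials of $q^2\varpi$. The $\cZ(g_j)$ are independent $\mathcal N(0,2)$ variables, whereas $\langle u,g_j\rangle\to0$ by Bessel's inequality.
\item[(G2)] \emph{Let $v$ be a polynomial. If a measurable set of functionals meets every line in the direction $\langle v,\cdot\rangle$ at most once, then it contains $\cZ$ with probability zero.} By Fubini's theorem, this holds with $\cZ+x\langle v,\cdot\rangle$ in place of $\cZ$ for almost every $x$. By the Cameron--Martin theorem, these shifted laws are equivalent to that of $\cZ$.
\end{enumerate}

Take any candidate sets and optimal weights, and let $w_n$ be the distribution of $t$ under $\hat w$. Define
\[
a_n=\sqrt N\int t\,dw_n,\qquad d\mu_n=\sqrt N\,t^2\,dw_n,\qquad L_n=1+|a_n|+\mu_n(\cT),
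\]
and normalize the function in \eqref{eq:kkt} as
\[
F_n(\theta)=\frac{Z_n(\theta)-\tilde U^\T U(\theta)}{\sqrt N\,L_n}.
\]
For each outcome, every subsequence has a further subsequence along which
\[
w_n\to w,\qquad L_n^{-1}(1,a_n,\mu_n)\to(\beta,a,\mu),\qquad\beta+|a|+\mu(\cT)=1 .
\]
We call this a \emph{limit of the stack}, and associate with it
\[
u=a-\int\psi_t\,d\mu(t),\qquad\Lambda=\beta\cZ-\langle u,\cdot\rangle .
\]

\begin{lemma}\label{lem:F}
The following holds outside one null set, for all candidate sets and every limit of the stack. For each $\phi\in G_\phi$, the function $F_n(\cdot,\phi)$ converges locally uniformly on $\Omega$ to
\begin{equation}\label{eq:F}
F(t)=\Lambda(k_t)=t\Lambda(1)-t^2\Lambda(\psi_t).
\end{equation}
This function is not constant, and its Taylor series at $0$ is $t\Lambda(1)-t^2\Lambda(h)+t^3\Lambda(h^2)-\cdots$.
\end{lemma}

\begin{proof}
Let $V_n(t)=U(t,\phi_0)/\sqrt N$, so that $V_n(0)=0$. By \eqref{eq:e3} with $t'=\bar t$, the norm of $V_n$ is locally bounded. By \eqref{eq:e1},
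\begin{equation}\label{eq:Ubar}
\bar U=a_nV_n'(0)+\int\frac{V_n(t)-tV_n'(0)}{t^2}\,d\mu_n(t)+o(1).
\end{equation}
Cauchy's formula gives $\|\bar U\|=O(L_n)$, and hence $\|\tilde U-\bar U\|=o(L_n)$. It also allows us to take derivatives and divided differences in \eqref{eq:e3}. In view of \eqref{eq:k}, we get $\tilde U^\T V_n(t)/L_n\to\langle u,k_t\rangle$. With \eqref{eq:e1} and \eqref{eq:e2}, this proves the convergence.

If $F$ were constant, $\Lambda$ would vanish on polynomials. For $\beta>0$, this contradicts (G1). For $\beta=0$, it forces $\|u\|=0$. But then $(a,\mu)\ne0$, so $u$ is either a nonzero constant or strictly decreasing, and $\|u\|>0$.
\end{proof}

Pass to a further subsequence so that $\max_{\cG_n}F_n\to c_*$. By \eqref{eq:kkt} and Hurwitz's theorem, we have the following counting principle.
\begin{enumerate}
\item[(H)] If $F-c_*$ has a zero of order $j\ge0$ at a point of $\cT$, then some neighborhood of that point eventually contains at most $j$ active candidates for each $\phi$.
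\end{enumerate}

For the next two lemmas, suppose that the sets of $t$-coordinates converge in Hausdorff distance to a nonrandom compact set $\Gamma$. Then $F\le c_*$ on $\Gamma$, and both $w$ and $\mu$ are supported on $\Gamma\cap\{F=c_*\}$. Define
\[
\mathcal C=\Big\{a'-\int_\Gamma\psi_t\,d\mu'(t):a'\in\mathbb R,\ \mu'\ge0\text{ finite}\Big\},\qquad J(v)=\|v\|^2-2\cZ(v).
\]
Functions in $\mathcal C+\mathbb Rh^2$ are analytic near $[0,1]$, so two of them at distance zero coincide.

\begin{lemma}\label{lem:near}
Almost surely, every limit of the stack with $w=\delta_0$ has $c_*=0$ and satisfies the following.
\begin{enumerate}
\item[(i)] If $F'(0)=0$, $F''(0)\le0$ and $\mu(\{0\})F''(0)=0$, then $\beta>0$ and $u/\beta$ is the unique minimizer of $J$ on $\mathcal C$.
\item[(ii)] The zero of $F$ at $0$ has order at most three.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c_*=F(0)=0$. Under the hypotheses of (i), formula \eqref{eq:F} gives $\Lambda(1)=0$. It also gives $\Lambda(\psi_t)\ge0$ on $\Gamma$, with equality $\mu$-almost everywhere. Hence $\Lambda\le0$ on $\mathcal C$ and $\Lambda(u)=0$. If $\beta=0$, then $\Lambda(u)=-\|u\|^2<0$, so we must have $\beta>0$. Part (i) now follows from the identity
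\begin{equation}\label{eq:J}
J(v)-J(u/\beta)=\|v-u/\beta\|^2-2\Lambda(v)/\beta .
\end{equation}

Suppose that the order is at least four. Then (i) applies, and $\Lambda(h^2)=0$. By \eqref{eq:J}, the unique minimizer of $J$ on the larger set $\mathcal C+\mathbb Rh^2$ exists and lies in $\mathcal C$. This is an event about $\cZ$ alone. It is measurable, since it imposes closed conditions on a pair $(a',\mu')$ that ranges over a $\sigma$-compact set.

Adding $x\langle h^2,\cdot\rangle$ to $\cZ$ moves that minimizer by $xh^2$. By (G2), the event is null provided that $xh^2\notin\mathcal C-\mathcal C$ for $x\ne0$. Every element of $\mathcal C-\mathcal C$ continues analytically to the imaginary axis. There it grows at most linearly, because $|\psi_t(h)|\le|h|$. So it cannot equal $xh^2$.
\end{proof}

\begin{lemma}\label{lem:far}
For a limit of the stack with $w\ne\delta_0$, we have $0\notin\Gamma$, and $F-c_*$ has at most two zeros in $\cT$, counted with multiplicity.
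\end{lemma}

\begin{proof}
Here $L_n/\sqrt N$ has a positive limit. So $\beta=0$, and $u$ is a positive multiple of $k_w=\int k_t\,dw(t)$. Since $F\le c_*$ on $\Gamma$, with equality $w$-almost everywhere,
\[
\langle k_w,k_t\rangle\ge\|k_w\|^2>0\qquad(t\in\Gamma).
\]
Thus $0\notin\Gamma$, and $k_w$ is the point of least norm in the closed convex hull of $\{k_t:t\in\Gamma\}$. If $\Gamma$ lies on one side of $0$, then $k_w$ has one sign. Since $\partial_tk_t=(1+th)^{-2}$, the derivative $F'$ has no real zero, and we are done.

Otherwise, let $t_-<0<t_+$ be the points of $\Gamma$ nearest to $0$ on each side. We use a variation-diminishing argument (Karlin, 1968). Let $v$ be the point of least norm on the segment from $k_{t_-}$ to $k_{t_+}$. It is an interior point, because $\langle k_{t_-},k_{t_+}\rangle<0$, and it is strictly decreasing in $h$. So $g(t)=\langle v,k_t\rangle$ satisfies $g(t_\pm)=\|v\|^2$. By Rolle's theorem, $g'$ vanishes somewhere in $(t_-,t_+)$. Hence $v$ changes sign, at a single point $h_*$. Now
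\[
\frac d{dt}\big\{(1+th_*)^2g'(t)\big\}=2\int v(h)(h_*-h)\frac{1+th_*}{(1+th)^3}\,q\,d\varpi>0 .
\]
Thus $g'$ is negative before its only zero and positive after it. It follows that $g\ge\|v\|^2$ on $\Gamma$, which identifies $v$ with $k_w$. The only real zeros of $F-c_*$ are $t_\pm$, and both are simple.
\end{proof}

Let $q^\perp=q-m_2/m_1$, which is orthogonal to $1$, and let $Y=\cZ(q^\perp)$. This is a nondegenerate centered normal variable, and it is the limit of $Y_n$ in \eqref{eq:Yn}.

\begin{lemma}\label{lem:shrink}
Let $G_\phi$ be a single point. Consider a limit of the stack along which all candidates tend to $t=0$ and $\mu_n(\cT)\to\bar\mu<\infty$.
\begin{enumerate}
\item[(i)] If $F'(0)\ne0$, then eventually only one extreme candidate is active. This case cannot occur if $\sqrt N\min t\to-\infty$ and $\sqrt N\max t\to\infty$.
\item[(ii)] If $F'(0)=0$, then $\beta>0$ and $F''(0)=2\beta(Y-\bar\mu\|q^\perp\|^2)$. If also $\bar\mu=0$, then $a_n\to\cZ(1)/m_1$.
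\end{enumerate}
\end{lemma}

\begin{proof}
Here $u=a-\beta\bar\mu h$. If $F'(0)>0$, then $F_n$ is strictly increasing near $0$, so only the largest candidate is active. If moreover $\sqrt N\max t\to\infty$, then $a_n\to\infty$. This gives $\beta=0$, $u=1$ and $F'(0)=-m_1<0$, a contradiction. The case $F'(0)<0$ is symmetric.

If $F'(0)=\Lambda(1)=0$, then $\beta>0$, since $\beta=0$ would give $u=\pm1$. Moreover, $F''(0)=-2\Lambda(h)=2\Lambda(q^\perp)$, which is the stated value. For $\bar\mu=0$, the equation $\Lambda(1)=0$ reads $a/\beta=\cZ(1)/m_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) The events $\{A_n>k\}$ are projections of Borel sets, hence universally measurable. Fix an outcome outside the null set of Lemma~\ref{lem:F}. If $\limsup A_n=\infty$, choose candidate sets and weights whose number of active candidates diverges along a subsequence, and pass to a limit of the stack. The nonconstant analytic function $F-c_*$ has finitely many zeros in $\cT$, counted with multiplicity. By (H) and compactness, the number of active candidates stays bounded, a contradiction. So $\limsup A_n<\infty$ almost surely.

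(b) We may assume that the sets of $t$-coordinates converge almost surely to a nonrandom $\Gamma$. Take any limit of the stack. If $w=\delta_0$, every neighborhood of $0$ has weight tending to one. By Lemma~\ref{lem:near}(ii) and (H), one such neighborhood contains at most three active candidates for each $\phi$. If $w\ne\delta_0$, Lemma~\ref{lem:far} and (H) leave at most two active candidates for each $\phi$. In both cases, the remaining weight tends to zero.

(c) Let $w_\pm$ be the weights of the outer candidates. Then $\mu_n(\cT)=w_++w_-$ and $a_n=N^{1/4}(w_+-w_-)$. By Lemma~\ref{lem:shrink}, every limit has $F'(0)=0$ and $\beta>0$. Hence $a_n$ is bounded and $w_+-w_-\to0$.

If $F''(0)>0$, strict convexity makes the middle candidate inactive, so $\bar\mu=1$. If $F''(0)<0$, strict concavity makes an outer candidate inactive, so $\bar\mu=0$. Consider the event $Y/\|q^\perp\|^2\in(1/2,2/3)$, which has positive probability. On it, both cases contradict Lemma~\ref{lem:shrink}(ii). Therefore $F''(0)=0$ and $\bar\mu=Y/\|q^\perp\|^2$. The three weights tend to $\bar\mu/2$, $1-\bar\mu$ and $\bar\mu/2$, all of which exceed $1/4$.
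\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Note that $n^{-1/2}\ll(nN)^{-1/4}\ll N^{-1/2}$. By Theorem~\ref{thm:sparse}(a) and Lemma~\ref{lem:post}(i), the stacked posterior of $\sigma^2$ gives mass $1-o_P(1)$ to a union of $O_P(1)$ intervals of length $(nN)^{-1/4}$. Apply the normal approximation of Lemma~\ref{lem:post} for each $\phi$. It shows that the full posterior gives mass $o_P(1)$ to such intervals, uniformly in their position. The same argument applies to $\kappa$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:grid} and \ref{thm:draws} and Proposition~\ref{prop:risk}}\label{app:cover}

We keep the subsequence and the almost sure representation of Appendix~\ref{app:sparse}.

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Here $\Gamma=\cT$. By Lemma~\ref{lem:far}, every limit of the stack has $w=\delta_0$. Since $F\le0=F(0)$ near $0$, we have $F'(0)=0$ and $F''(0)\le0$. Equality would force $F'''(0)=0$, which Lemma~\ref{lem:near}(ii) excludes. So $F_n$ is eventually strictly concave on a fixed open interval $O$ around $0$. The active candidates in $O$ are one point or two adjacent points, and their weight tends to one.

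Let $t_n\to0$ be one of them. Then
\[
a_n=\{\sqrt Nt_n+o(1)\}\,w_n(O)+\int_{\cT\setminus O}t^{-1}d\mu_n .
\]
Thus $\sqrt Nt_n=O(L_n)$, and so $\mu_n(O)=o(L_n)$. Lemma~\ref{lem:near}(i) now shows that $\beta>0$ and that $u/\beta=a^*-\int\psi_t\,d\mu^*$ minimizes $J$ on $\mathcal C$.

The Taylor coefficients of this minimizer at $h=0$ determine $a^*$ and the moments of $\mu^*$. Hence $(a^*,\mu^*)$ depends only on $\cZ$, and
\[
\sqrt Nt_n\longrightarrow x^*=a^*-\int t^{-1}d\mu^* .
\]
Adding $x\langle1,\cdot\rangle$ to $\cZ$ adds $x$ to $a^*$ and leaves $\mu^*$ unchanged. By (G2), $x^*\ne0$ almost surely. By Lemma~\ref{lem:post}(i), the stacked posterior of $\sqrt N(\kappa/\kappa_0-1)$ converges to the point mass at $x^*$. The credible interval therefore eventually excludes $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:draws}]
Since $Y_n\to Y$, we have $\mathbb P_0(Y_n>0)\to1/2$. Let $x_{(1)}<\dots<x_{(G_n)}$ be the ordered draws of $\sqrt Nt$. The tail bound in Lemma~\ref{lem:post}(ii) gives
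\[
\max_g|x_{(g)}|=O_P\big(1+\sqrt{\log G_n}\big)=o_P(N^{1/4}).
\]
If $G_n\to\infty$, the same lemma shows that the draws become dense in every bounded interval. It also shows that the log density is $-\{m_0/4+o(1)\}x^2+O(1+|x|)$ for $x=o(\sqrt N)$. Consequently,
\begin{equation}\label{eq:ext}
-x_{(1)}\ \text{ and }\ x_{(G_n)}\ \text{ both equal }\ \{1+o_P(1)\}\sqrt{4\log G_n/m_0}.
\end{equation}
We include these limits in the almost sure representation. Since $\mu_n(\cT)\le\max_gx_{(g)}^2/\sqrt N$, Lemma~\ref{lem:shrink} applies with $\bar\mu=0$.

(a) If $F'(0)\ne0$, a single extreme draw is active, which agrees with both alternatives. If $F'(0)=0$, then $F''(0)=2\beta Y\ne0$. For $Y>0$, the function $F_n$ is strictly convex on an interval containing all draws, so only the extreme draws can maximize it. For $Y<0$, it is strictly concave there, so its maximizers are one draw or two adjacent draws.

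(b) By \eqref{eq:ext} and Lemma~\ref{lem:shrink}, the weighted mean $a_n$ of the draws converges to $\cZ(1)/m_1$. This limit is almost surely nonzero.

Suppose that $Y>0$. The weights lie on the two extremes and have a bounded mean, so \eqref{eq:ext} forces both to tend to $1/2$. By Lemma~\ref{lem:post}(i), the stacked posterior probability of $\{\kappa<\kappa_0\}$ tends to $1/2$. An equal-tailed interval of any level therefore eventually contains $\kappa_0$.

Suppose that $Y<0$. The active draws are adjacent and bracket $a_n$, or there is one active draw equal to $a_n$. Since the draws become dense, the active ones converge to $\cZ(1)/m_1$. The stacked posterior of $\sqrt N(\kappa/\kappa_0-1)$ converges to the point mass there, and the interval eventually excludes $\kappa_0$.

The coverage thus tends to $\mathbb P(Y>0)=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
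We have $\E(z\mid y,\theta)-Sy=Q^{1/2}T(I_n+T)^{-1}\zeta$. This vector vanishes at $\theta_0$. It satisfies \eqref{eq:e1} and \eqref{eq:e3}, by the proof for stacking of means with the diagonal factors omitted. The decomposition \eqref{eq:Ubar} then shows that $\mathcal E(w)\to m_1x^2$ whenever $\sqrt N\int t\,dw\to x$ and $\sqrt N\int t^2dw\to0$.

The second condition holds for all weights on the draws. For stacking, $x=\W(q)/m_1$, which has variance $2m_2/m_1^2$. For equal weights, Lemma~\ref{lem:post}(ii) and Chebyshev's inequality give $x=\W(1)/m_0$, which has variance $2/m_0$. For a single draw, an independent $\mathcal N(0,2/m_0)$ variable is added to the latter limit. This gives the three stated laws.

Finally, $m_1>0$, and $m_1^2<m_0m_2$ by the Cauchy--Schwarz inequality, because $q$ is not constant on the support of $\varpi$.
\end{proof}

\end{document}
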